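# Learning Mixtures of Composite Distributions from Data Sequences of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to learn a mixture of discrete distributions from short, unlabeled data sequences. Every sequence may have its own distribution on $N$ letters. These distributions are only assumed to lie in $K$ unknown composite clusters of small diameter, with no rank or separation condition. When the diameter is measured by the $\chi^2$ divergence, an algorithm is proposed that learns the mixture to within a constant multiple of the cluster size $\epsilon$. It uses sequences of length $O(\epsilon^{-2}\log(K/\epsilon))$ and time polynomial in $N$, $K$ and $1/\epsilon$. This length is optimal up to a constant factor when $N$, $1/\epsilon$ and the number of sequences are polynomial in $K$. When the diameter is measured by the Kullback-Leibler divergence, the same length is still sufficient statistically, but statistical query algorithms need superpolynomial complexity. Exact clustering and sparse topic models with arbitrary topics are treated as applications.

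## I. Introduction

This paper aims to learn an unknown probability measure $\pi$ on the set of distributions over a large alphabet. A data sequence is produced by drawing $p$ from $\pi$ and then drawing $n$ independent letters from $p$. Documents in a corpus and ratings by the users of a service are standard examples. The learner can collect many sequences but cannot lengthen them. The question is how small $n$ can be if $\pi$ is to be learned in polynomial time.

The problem has been studied mainly under low-rank assumptions. If $\pi$ has $K$ linearly independent atoms, three letters per sequence suffice, at a cost that depends on a condition number [5]. For $K$ arbitrary atoms, the algorithms in [2]–[4] use length $2K-1$ and a number of sequences exponential in $K$. Li, Rabani, Schulman and Swamy [3] formulated the problem for a general $\pi$. They solved it when $\pi$ is supported on a $k$-dimensional subspace, with length about $k^{11}/\epsilon^{10}$ and $(k/\epsilon)^{O(k)}$ sequences.

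Shorter sequences have been sought in parametric models. Kong et al. [6] asked whether batches smaller than $\sqrt K$ suffice for a mixture of $K$ regressions. Sum-of-squares methods reach any fixed power of $K$ in polynomial time, and polylogarithmic size in quasi-polynomial time [7], [8]. For Gaussian location mixtures, polynomial time is obtained by recursively compressing moment tensors of rank $K$ [9]–[11]. When the Gaussian means fill $K$ balls instead of $K$ points, the density estimator in [12] takes quasi-polynomial time. These works leave open whether a mixture of discrete distributions with no low-rank structure can be learned efficiently from sequences of logarithmic length.

Our approach starts from the work of Wang, Li, Bucci, Liang, Chen and Varshney [1]. They model a cluster as an arbitrary set of nearby distributions. They then show that such composite clusters are recovered by any distance between sequences that concentrates exponentially on the correct side of a threshold. Their distances, the Kolmogorov-Smirnov distance and the maximum mean discrepancy, are fixed in advance. No fixed distance can serve here, since testing two unknown distributions for closeness in total variation takes order $N^{2/3}$ letters [13]. The argument of [1], however, does not depend on where the distance comes from. We therefore *learn* a distance with the required concentration from the unlabeled sequences.

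The answer to the question depends on how the cluster diameter is measured. For the $\chi^2$ divergence, logarithmic length is sufficient in polynomial time, and it is also necessary. Here $K$ is only a covering number, and the support of $\pi$ may have full dimension. For the Kullback-Leibler (KL) divergence, logarithmic length is sufficient with unlimited computation, but not for any statistical query algorithm of polynomial complexity.

Several ingredients come from earlier work. Compressing features one letter at a time follows [9], [10]. Selection by robust tests follows Birgé [14], and the farthest-first rule is due to Gonzalez [15]. The rounding step simulates the process known in physics as repeated quantum measurement [16]. The lower bounds use moment matching, as do the Gaussian bounds in [18], [19]. The main new step is a potential argument. The correlation between a cluster and the learned features cannot keep growing, and whenever it stalls, the cluster center becomes an approximate joint eigenvalue of matrices that the learner knows.

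Section II gives the model and preliminaries. Sections III and IV treat the $\chi^2$ and KL diameters, respectively. Section V concludes, and the detailed proofs are in the Appendix.

## II. System Model and Preliminaries

### A. Learning Problem

For distributions $p,q$ on $\{1,\dots,N\}$, let

$$H(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad \chi^2(p\|q)=\sum_y\frac{(p(y)-q(y))^2}{q(y)}.$$

The Hellinger distance $H$ is at least the total variation distance, and $H^2\le \mathrm{KL}\le\chi^2$. Let $W$ be the transportation distance between mixing measures with ground metric $H$.

Suppose $\pi=\sum_{k=1}^K w_k\pi_k$, where $w_k>0$ and $\pi_k$ is an arbitrary probability measure on a set $\mathcal P_k$ of distributions. The sets $\mathcal P_k$ are called clusters, and they may overlap. The learner knows $N$, an accuracy $\epsilon\in(0,1/4]$, and $K$ or an upper bound on it. It observes independent sequences of length $n$ generated as in Section I.

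**Assumption 1.** For every $k$ and all $p,p'\in\mathcal P_k$, $\chi^2(p\|p')\le\epsilon^2$.

**Assumption 2.** For every $k$ and all $p,p'\in\mathcal P_k$, $\mathrm{KL}(p\|p')\le\epsilon^2$.

Assumption 1 implies Assumption 2. A list $\mathcal L$ of distributions is a *$(\rho,w)$-cover* if, for every $k$ with $w_k\ge w$, some $q_k\in\mathcal L$ satisfies $H(p,q_k)\le\rho$ for all $p\in\mathcal P_k$. Running times count real arithmetic operations and symmetric eigendecompositions.

### B. Preliminaries of Hellinger Tests

Say that $q$ *beats* $q'$ on a sequence $\mathbf x$ if

$$\prod_{i=1}^n\frac{2\sqrt{q(x_i)}+\sqrt{q'(x_i)}}{\sqrt{q(x_i)}+2\sqrt{q'(x_i)}}>1,$$

where $0/0=1$. Two distributions cannot beat each other. Given a list $\mathcal L$, let $\hat q(\mathbf x)$ be an element $q\in\mathcal L$ that minimizes

$$\max\{H(q,q'):q'\in\mathcal L,\ q\text{ does not beat }q'\text{ on }\mathbf x\}.$$

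**Proposition 1.** If $\mathbf x\sim p^{\otimes n}$, $q\in\mathcal L$ and $t\ge12H(p,q)$, then

$$P\big(H(\hat q(\mathbf x),q)>t\big)\le|\mathcal L|e^{-nt^2/21}.$$

*Proof.* By Lemma A.1, outside an event of the stated probability, $q$ beats every element at distance more than $t$ from it. The criterion is then at most $t$ at $q$, and it exceeds $t$ at each of those elements. ∎

### C. Preliminaries of Statistical Queries

A statistical query (SQ) algorithm [17] with tolerance $\nu$ adaptively submits functions $f:\{1,\dots,N\}^n\to[-1,1]$. For each one, an oracle returns a number within $\nu$ of $\mathbb E f(\mathbf x)$. The complexity is polynomial if the number of queries and $1/\nu$ are polynomial. Computation between queries is unrestricted.

### D. Additional Notations

Expectations under $\pi$, under $\pi_k$ and under a fixed $p$ are written $\mathbb E$, $\mathbb E_k$ and $\mathbb E_p$. Matrix norms are operator norms, and logarithms are natural unless indicated. For the lower bounds, the letters are pairs $(i,b)\in\{1,\dots,d\}\times\{\pm1\}$, and

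$$p_g(i,b)=\frac{1+bg_i}{2d},\qquad g\in[-1,1]^d.$$

In particular, $p_0$ is uniform.

## III. Clusters with Small $\chi^2$ Diameter

In this section, a cover is constructed in two steps. Given $w,\delta\in(0,1]$, set

$$\ell=\Big\lceil\frac{4\log(2/w)}{\epsilon^2}\Big\rceil,\qquad \theta=\frac1{10\ell},\qquad \Gamma=Ke^{\ell\epsilon^2},\qquad D=\Big\lceil\frac{4\Gamma}{w\theta}\Big\rceil,$$

$$B=\frac{4\Gamma D}{w^2\theta},\qquad \eta=\frac{w\theta}{8N},\qquad r=\Big\lceil\frac{\log(2\sqrt D)}{4\epsilon^2}\Big\rceil,\qquad J=\Big\lceil108D^3\log\frac{2K}\delta\Big\rceil .$$

Since $\Gamma\le2K(2/w)^4$, all these quantities and their reciprocals are polynomially bounded.

Algorithm 1 builds a feature vector $T_s\in\mathbb R^D$ of the first $s$ letters of a sequence. It appends one letter, whitens, and keeps the directions that are most correlated between two blocks of the same sequence. Each empirical mean uses

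$$M_0=\big\lceil2N^2D^2B^4\eta^{-4}\log(8\ell N^2D^2/\delta)\big\rceil$$

fresh sequences.

**Algorithm 1: Feature step**

Let $T_0$ be the first standard basis vector of $\mathbb R^D$. For $s=0,\dots,\ell-1$:

1. For each letter $y$, let $S_{s,y}$ be $2\eta I$ plus the empirical mean of $T_sT_s^\top\mathbf 1\{x_{s+1}=y\}$.
2. Define $\xi_s(x_1,\dots,x_s,y)\in\mathbb R^{ND}$ to have $y$-th block $S_{s,y}^{-1/2}T_s(x_1,\dots,x_s)$ and all other blocks zero.
3. Let $\hat G_s$ be the symmetrized empirical mean of $\xi_s(x_1,\dots,x_{s+1})\,\xi_s(x_{s+2},\dots,x_{2s+2})^\top$.
4. Let the columns of $V_s$ be the top $D$ orthonormal eigenvectors of $\hat G_s$.
5. Set $T_{s+1}=V_s^\top\xi_s$ if this vector has norm at most $B$, and $T_{s+1}=0$ otherwise.

Algorithm 2 turns the matrices $S_{s,y}$, which need not commute, into distributions. It uses no further data.

**Algorithm 2: Rounding step**

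Repeat the following $J$ times independently.

1. Draw $s$ uniformly from $\{0,\dots,\ell-1\}$ and set $A_y=(1+\theta)^{-1/2}S_{s,y}^{1/2}$.
2. Let $u_0$ be a uniformly random standard basis vector of $\mathbb R^D$.
3. For $t=1,\dots,r$, let $\mu_t$ be the distribution with $\mu_t(y)\propto\|A_yu_{t-1}\|^2$. Draw $y_t\sim\mu_t$ and set $u_t=A_{y_t}u_{t-1}/\|A_{y_t}u_{t-1}\|$.
4. Add $\mu_t$ to $\mathcal L$ for a uniformly random $t\in\{1,\dots,r\}$.

**Theorem III.1.** Suppose Assumption 1 holds and $n\ge2\lceil4\epsilon^{-2}\log(2/w)\rceil$. With probability at least $1-\delta$, Algorithms 1 and 2 return a $(7\epsilon,w)$-cover. The number of sequences and the running time are bounded by a fixed polynomial in $N$, $K$, $1/w$, $1/\epsilon$ and $\log(2/\delta)$. The same guarantee is achieved by an SQ algorithm of polynomial complexity.

*Proof.* The idea is to follow the largest correlation between a linear feature and a function on the cluster. Its square starts at $1$ and never exceeds $1/w$. Compression hardly decreases it, because Assumption 1 limits the number of large eigenvalues. Hence it grows by a factor of at most $1+\epsilon^2$ on at least half of the levels. On such a level, Algorithm 2 finds the cluster center with inverse polynomial probability. See Appendix B-1 for details. ∎

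Theorem III.1 and Proposition 1 give the concentration needed for the method of [1]. Given a successful run, a fresh sequence from any $p\in\mathcal P_k$ with $w_k\ge w$ satisfies

$$P\big(H(\hat q(\mathbf x),q_k)>t\big)\le Je^{-nt^2/21}\qquad\text{for all }t\ge84\epsilon.\tag{1}$$

The learned distance between two sequences is $d(\mathbf x,\mathbf x')=H(\hat q(\mathbf x),\hat q(\mathbf x'))$.

**Corollary III.1.1.** There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds and $n\ge C\epsilon^{-2}\log(K/(\epsilon\delta))$. Then a measure $\hat\pi$ with at most $K$ atoms can be computed in time polynomial in $N$, $K$, $1/\epsilon$ and $1/\delta$, such that $W(\hat\pi,\pi)\le261\epsilon$ with probability at least $1-4\delta$.

*Proof.* Let $M=\lceil\epsilon^{-2}(K+\log(1/\delta))\rceil$ and $w=\delta/(KM)$. Apply Theorem III.1 and draw $M$ fresh sequences. Each of the following four events adds at most $\delta$ to the failure probability.

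- The list is a $(7\epsilon,w)$-cover.
- Every fresh sequence comes from a cluster of weight at least $w$.
- Every $\hat q(\mathbf x)$ is within $84\epsilon$ of its $q_k$. This follows from (1), since $\log(MJ/\delta)=O(\log(K/(\epsilon\delta)))$.
- The empirical cluster frequencies $\hat w_k$ are within $\epsilon$ of the weights in total variation. The probability that this fails is at most $2^Ke^{-2M\epsilon^2}$.

Choose $K$ centers by the farthest-first rule under $d$. Every sequence is within $168\epsilon$ of a center. Otherwise there would be $K+1$ sequences at pairwise distances above $168\epsilon$, two of them from one cluster.

Let $\hat\pi$ be the empirical measure of the estimates $\hat q$ at the nearest centers. The estimate assigned to a sequence from cluster $k$ is within $(168+84+7)\epsilon$ of every $p\in\mathcal P_k$. Thus $W(\hat\pi,\sum_k\hat w_k\pi_k)\le259\epsilon$. Correcting the weights costs at most $\sqrt2\,\epsilon$. ∎

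**Corollary III.1.2.** Suppose all weights are at least $w$, distributions in different clusters are at Hellinger distance at least $d_H$, and Assumption 1 holds with $\epsilon=d_H/420$. Let $n$ be as in Theorem III.1. Then $M$ fresh sequences can be clustered exactly in polynomial time, without knowing the number of clusters, with error probability

$$P_e\le\delta+MJe^{-nd_H^2/525}.$$

*Proof.* Use $\lfloor1/w\rfloor$ as the bound on $K$, and apply (1) with $t=d_H/5$. Outside the stated event, $d\le2d_H/5$ within clusters, and $d\ge3d_H/5-14\epsilon>d_H/2$ between clusters. As in [1], add farthest-first centers until every sequence is within $d_H/2$ of one. This selects one center per observed cluster, and assignment to the nearest center is correct. ∎

**Corollary III.1.3.** Suppose each sequence is drawn from a convex combination of at most $\kappa$ out of $m$ unknown topics, with nonzero coefficients at least $a_0$. The topics and the law of the coefficients are arbitrary. Then Corollary III.1.1 applies with

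$$K=\big(O(m\epsilon^{-1}\log(e/a_0))\big)^{\kappa}.$$

*Proof.* Group the coefficient vectors by their support and by the integer parts of the logarithms, to base $1+\epsilon$, of their nonzero entries. Two distributions in one group satisfy $|p(y)-p'(y)|\le\epsilon p'(y)$ for all $y$. Hence Assumption 1 holds. ∎

For fixed $\kappa$, Corollary III.1.3 learns the law of the document distributions in polynomial time from documents of length logarithmic in $m$. No anchor words or rank conditions are needed.

The next theorem shows that the length in Corollary III.1.1 has the optimal order for constant $\delta$, whenever $4\log_2K\le N\le K^{O(1)}$, $1/\epsilon\le K^{O(1)}$, and $\epsilon$ is below an absolute constant.

**Theorem III.2.** For each $A\ge1$ there is $c_A>0$ with the following property. Let $K\ge2$, $N\ge4\log_2K$, $\Delta\in(0,1]$ and $n\le c_A\Delta^{-2}\log K$. Then no estimator using at most $K^A$ sequences achieves $W(\hat\pi,\pi)<\Delta/8$ with probability $2/3$ for every $\pi$ with at most $K$ atoms.

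*Proof.* Two distant cosets of a linear code give mixtures whose sequences have almost the same law. See Appendix B-2. ∎

## IV. Clusters with Small KL Diameter

In this section, Assumption 1 is replaced by Assumption 2. The required length does not change if computation is unlimited.

**Theorem IV.1.** Suppose Assumption 2 holds and $n\ge\epsilon^{-2}\log(8K/w)$. Then a $(26\epsilon,w)$-cover of size at most $K$ can be found with probability $1-\delta$ from $O\big(w^{-2}(KN\log(3/\epsilon)+\log(1/\delta))\big)$ sequences.

*Proof.* An exhaustive search keeps a list that no remote distribution beats too often. See Appendix B-3. ∎

**Theorem IV.2.** Let $N\ge(2n)^6$ be even and $w\le1/6$. Set

$$\tau=\frac{\epsilon^2}{2+\log N},\qquad \Lambda=\frac{\log(1/(6w))}{\log(32n^4/\tau)}.$$

There are mixtures $\pi_g$, $g\in\{\pm1\}^{N/2}$, that satisfy Assumption 2 and have the following properties.

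1. Each $\pi_g$ has two clusters at Hellinger distance at least $1/2$. One of them is $\{p_g\}$ and has weight $w$.
2. Consider any SQ algorithm that makes at most $Q$ queries of tolerance $\nu$ and returns at most $J$ distributions. For some $g$ and some valid oracle, the probability that it returns a distribution within Hellinger distance $1/4$ of $p_g$ is at most
$$Q\nu^{-2}N^{-\Lambda/2}+Je^{-N/16}.$$

*Proof.* Each member of the large cluster puts a little extra mass on a few letters. The law of these letters can be tilted to cancel the low-degree effect of the small cluster. See Appendix B-4. ∎

To interpret Theorem IV.2, fix a small $\epsilon$ and take $N$ of order $1/w$. At the length used in Theorem IV.1, the SQ complexity is $N^{\Omega(\log N/\log\log N)}$. It remains superpolynomial for every $n=N^{o(1)}$. Thus Assumption 1 cannot be weakened to Assumption 2 in the SQ statement of Theorem III.1.

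## V. Conclusion

This paper determined the order of the sequence length at which a mixture covered by $K$ sets of small $\chi^2$ diameter can be learned in polynomial time. For sets of small KL diameter, the same length was shown to be statistically sufficient but out of reach of efficient SQ algorithms.

The constants and the degree of the polynomial were not optimized. In particular, exact clustering needs a large constant ratio between separation and diameter, whereas [1] needs only a ratio above one for its weaker metrics. The hardness result is restricted to SQ algorithms. Rényi divergences of order strictly between $1$ and $2$ remain open.

## Appendix

### A. Technical Lemmas

**Lemma A.1.** Let $h=H(q,q')$ and $H(p,q)\le h/12$. For $\mathbf x\sim p^{\otimes n}$, the probability that $q$ does not beat $q'$ is at most $e^{-nh^2/21}$.

*Proof.* Put $a=\sqrt q$, $b=\sqrt{q'}$, $m=(2a+b)/3$ and $f=(a-b)/(3m)\ge-1$, with $f=0$ where $m=0$. The event in question is $\prod_i(1-f(x_i))\ge1$. By Markov's inequality, its probability is at most $(1-\mathbb E_pf)^n$.

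Write $\sqrt p=m+z$, so that $z=(a-b)/3+(\sqrt p-a)$. Since $\langle m,a-b\rangle=h^2/6$,

$$\begin{aligned}
\mathbb E_pf&=\tfrac13\langle m,a-b\rangle+\tfrac23\langle z,a-b\rangle+\sum_yz(y)^2f(y)\\
&\ge\frac{h^2}{18}+\frac23\Big(\frac{h^2}3-\frac{h^2}{12}\Big)-\Big(\frac h3+\frac h{12}\Big)^2=\frac{7h^2}{144}\ge\frac{h^2}{21}.\qquad∎
\end{aligned}$$

**Lemma A.2.** Let $A_1,\dots,A_N$ be positive definite $D\times D$ matrices with $\sum_yA_y^2\preceq I$. Let $\gamma\in(0,1/4]$ and $r=\lceil\gamma^{-1}\log(2\sqrt D)\rceil$. Suppose a distribution $c$ satisfies

$$\Big\|\sum_y\sqrt{c(y)}\,A_y\Big\|\ge e^{-\gamma}.$$

Then, with probability at least $1/(54D^3)$, steps 2–4 of Algorithm 2 produce a distribution $q$ with $H^2(q,c)\le8\gamma$.

*Proof.* Let $A=\sum_y\sqrt{c(y)}A_y$. A top unit eigenvector of $A$ has a coordinate of magnitude at least $D^{-1/2}$. Condition on $u_0$ being the corresponding basis vector, which has probability $1/D$. Then $\|A^ru_0\|\ge e^{-\gamma r}/\sqrt D$.

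Let $\mu$ be the law of $\mathbf y=(y_1,\dots,y_r)$. Each normalizing constant in step 3 is at most one, so $\mu(\mathbf y)\ge\|A_{y_r}\cdots A_{y_1}u_0\|^2$. By the triangle inequality,

$$\sum_{\mathbf y}\sqrt{c^{\otimes r}(\mathbf y)\mu(\mathbf y)}\ge\|A^ru_0\|\ge\frac{e^{-\gamma r}}{\sqrt D}.\tag{2}$$

Let $\alpha_t=\sum_y\sqrt{c(y)\mu_t(y)}\in(0,1]$, which depends only on $y_1,\dots,y_{t-1}$. Summing over $y_r,\dots,y_1$ in turn gives

$$\sum_{\mathbf y}\frac{\sqrt{c^{\otimes r}(\mathbf y)\mu(\mathbf y)}}{\alpha_1\cdots\alpha_r}=1.$$

Let $E$ be the event that $\alpha_t\ge e^{-4\gamma}$ for at least half of the indices $t$. Outside $E$, we have $\prod_t\alpha_t\le e^{-2\gamma r}$, so these paths contribute at most $e^{-2\gamma r}$ to the sum in (2). By the Cauchy-Schwarz inequality, the paths in $E$ contribute at most $\sqrt{\mu(E)}$.

Since $e^{-1/4}/(2\sqrt D)\le e^{-\gamma r}\le1/(2\sqrt D)$, it follows that

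$$\sqrt{\mu(E)}\ge\frac{e^{-\gamma r}}{2\sqrt D}\ge\frac{e^{-1/4}}{4D}.$$

Thus $\mu(E)\ge1/(27D^2)$. On $E$, with probability at least $1/2$, step 4 selects an index with $H^2(\mu_t,c)=2-2\alpha_t\le8\gamma$. ∎

**Lemma A.3.** For $\mathbf z\in\{1,\dots,N\}^L$, let

$$q_{\mathbf z}=(1-\tau)p_0+\frac\tau L\sum_{i=1}^L\delta_{z_i}.$$

There are real numbers $\alpha_L$, $4n^2\le L\le16n^4$, with $\sum_L\alpha_L=1$ and $\sum_L|\alpha_L|\le2$, such that every distribution $a$ satisfies

$$\sum_L\alpha_L\,\mathbb E_{\mathbf z\sim a^{\otimes L}}\big[q_{\mathbf z}^{\otimes n}\big]=\big((1-\tau)p_0+\tau a\big)^{\otimes n}.$$

*Proof.* Expand $q_{\mathbf z}^{\otimes n}$. In a term with $j$ empirical factors, group the index tuples by their pattern of equalities. A pattern with $b$ distinct indices has coefficient $L(L-1)\cdots(L-b+1)/L^j$, and its expectation does not depend on $L$. This coefficient is a polynomial in $1/L$ whose constant term is $\mathbf 1\{b=j\}$. Hence $\mathbb E[q_{\mathbf z}^{\otimes n}]$ is a polynomial in $1/L$ of degree at most $n$, and its constant term is the right-hand side above.

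It remains to extrapolate to zero. Put $L_1=4n^2$, and let $\phi$ be a polynomial of degree at most $n$. On $[0,1/L_1]$, Markov's polynomial inequality gives $\|\phi'\|_\infty\le2n^2L_1\|\phi\|_\infty$. Every point of this interval is within $L_1^{-2}$ of some $1/L$ with $L_1\le L\le L_1^2$. Therefore

$$|\phi(0)|\le\|\phi\|_\infty\le2\max_L|\phi(1/L)|.$$

By the Hahn-Banach theorem, there are coefficients with $\sum_L|\alpha_L|\le2$ such that $\phi(0)=\sum_L\alpha_L\phi(1/L)$ for all such $\phi$. Taking $\phi=1$ gives $\sum_L\alpha_L=1$. ∎

### B. Proof of Main Results

#### 1) Proof of Theorem III.1

*Sampling errors.* Every matrix entry averaged in Algorithm 1 is bounded by $B^2/\eta$, and there are at most $2\ell N^2D^2$ such entries. Apply Hoeffding's inequality conditionally on the earlier steps. With probability at least $1-\delta/2$, every entry is estimated within $\eta/(ND)$, and hence every matrix is estimated within $\eta$ in operator norm. The rest of the proof uses the data only through this event, which also proves the SQ statement.

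On this event,

$$\eta I\preceq S_{s,y}-\mathbb E\big[T_sT_s^\top\mathbf 1\{x_{s+1}=y\}\big]\preceq3\eta I.$$

It follows that, for all $s$,

$$\mathbb E[\xi_s\xi_s^\top]\preceq I,\qquad\mathbb E[T_sT_s^\top]\preceq I,\qquad\sum_yS_{s,y}\preceq(1+\theta)I.\tag{3}$$

*Trace bound.* Let $m_s(p)=\mathbb E_pT_s$ and $v_s(p)=\mathbb E_p\xi_s$. The $y$-th block of $v_s(p)$ is $p(y)S_{s,y}^{-1/2}m_s(p)$. The two blocks of letters in step 3 are independent given $p$, so $\hat G_s$ estimates

$$G_s=\sum_kw_k\mathbb E_k[v_sv_s^\top].$$

Let $P$ be the law of the first $s+1$ letters. Then $P\ge w_k\int p'^{\otimes(s+1)}d\pi_k(p')$. For $p\in\mathcal P_k$, the Cauchy-Schwarz inequality with (3), followed by Jensen's inequality, gives

$$\|v_s(p)\|^2\le\sum_{\mathbf x}\frac{p^{\otimes(s+1)}(\mathbf x)^2}{P(\mathbf x)}\le\frac1{w_k}\int\big(1+\chi^2(p\|p')\big)^{s+1}d\pi_k(p')\le\frac{e^{\ell\epsilon^2}}{w_k}.\tag{4}$$

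Thus $\operatorname{tr}G_s\le\Gamma$, and every eigenvalue of $G_s$ after the first $D$ is at most $\Gamma/D$. By Weyl's inequality, every unit vector $a$ orthogonal to the columns of $V_s$ satisfies

$$a^\top G_sa\le\Gamma/D+2\eta\le w\theta/2.\tag{5}$$

*The potential.* Fix $k$ with $w_k\ge w$, and let $c=\mathbb E_k[p]$. By convexity, $\chi^2(p\|c)\le\epsilon^2$ for all $p\in\mathcal P_k$. Define operators on $L^2(\pi_k)$ by

$$R_sh=\mathbb E_k[h(p)m_s(p)],\qquad R'_sh=\mathbb E_k[h(p)v_s(p)].$$

Put $\lambda_s=\|R_s\|^2$ and $\lambda'_s=\|R'_s\|^2$. These are the top eigenvalues of $\mathbb E_k[m_sm_s^\top]$ and $\mathbb E_k[v_sv_s^\top]$. We have $\lambda_0=1$, and $\lambda_s\le1/w$ by (3).

*Effect of compression.* We show that

$$\lambda_{s+1}\ge\lambda'_s-\theta.\tag{6}$$

We may assume $\lambda_s'>0$. Let $h=\langle a,v_s\rangle/\sqrt{\lambda'_s}$, where $a$ is a top unit eigenvector of $\mathbb E_k[v_sv_s^\top]$. Then $h$ has norm one and $\|R'_sh\|^2=\lambda'_s$. By (4), $|h|\le\sqrt{\Gamma/(w\lambda'_s)}$.

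Since $G_s\succeq w\mathbb E_k[v_sv_s^\top]$, inequality (5) shows that the component of $R_s'h$ orthogonal to the columns of $V_s$ has squared norm at most $\theta/2$. Hence $\|V_s^\top R'_sh\|^2\ge\lambda'_s-\theta/2$.

By (3), the truncation in step 5 changes the vector $V_s^\top R'_sh$ by at most

$$\|h\|_\infty\frac{\mathbb E_k\|V_s^\top\xi_s\|^2}{B}\le\frac{\|h\|_\infty D}{wB}.$$

It therefore lowers the squared norm by at most $2\sqrt\Gamma D/(w^{3/2}B)\le\theta/2$. The resulting vector is $R_{s+1}h$, which proves (6).

*Effect of a new letter.* Suppose $\lambda_s>0$ and omit the index $s$. Let $u$ be a top unit eigenvector of $\mathbb E_k[mm^\top]$, and now let $h=\langle u,m\rangle/\sqrt\lambda$. Then $h$ has norm one and $Rh=\sqrt\lambda\,u$. Write

$$z_y=\mathbb E_k[h(p)\,p(y)\,m(p)]=\sqrt\lambda\,\big(c(y)u+e_y\big).$$

Here $\sqrt\lambda\,e_y$ is the image under $R$ of the function $h(p)(p(y)-c(y))$. Hence $\|e_y\|^2\le\mathbb E_k[h^2(p(y)-c(y))^2]$, and $e_y=0$ when $c(y)=0$. Consequently,

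$$\sum_ye_y=0,\qquad\sum_{y:c(y)>0}\frac{\|e_y\|^2}{c(y)}\le\epsilon^2.\tag{7}$$

For arbitrary vectors $a_y$, completing the square gives

$$\frac{\lambda'}\lambda\ge\frac1\lambda\sum_yz_y^\top S_y^{-1}z_y\ge\sum_y\Big(2\langle a_y,c(y)u+e_y\rangle-a_y^\top S_ya_y\Big).\tag{8}$$

Let $\sigma=\sum_yu^\top S_yu\le1+\theta$. The choice $a_y=u$ yields

$$\lambda'\ge(2-\sigma)\lambda\ge(1-\theta)\lambda.\tag{9}$$

For a second choice, define

$$\rho=\sum_y\sqrt{c(y)}\,u^\top S_y^{1/2}u,\qquad\beta^2=\sum_y\big\|\big(\sqrt{c(y)}I-S_y^{1/2}\big)u\big\|^2=1+\sigma-2\rho.$$

Take $a_y=u+f_y(S_y)u$, where

$$f_y(x)=\frac{\sqrt{c(y)}-\sqrt x}{\sqrt{c(y)}+\sqrt x},\qquad x>0.$$

Both $c(y)f_y(x)^2$ and $xf_y(x)^2$ are at most $(\sqrt{c(y)}-\sqrt x)^2$, and $(c(y)-x)f_y(x)$ equals this square. Therefore

$$2c(y)\big(1+f_y(x)\big)-x\big(1+f_y(x)\big)^2\ge2c(y)-x+\big(\sqrt{c(y)}-\sqrt x\big)^2.$$

Apply these scalar inequalities to the eigenvalues of each $S_y$. The terms of (8) that do not involve $e_y$ sum to at least $2-\sigma+\beta^2$. Moreover, $\sum_yc(y)\|f_y(S_y)u\|^2\le\beta^2$. By (7) and the Cauchy-Schwarz inequality, the remaining terms of (8) sum to at least $-2\beta\epsilon\ge-\beta^2/2-2\epsilon^2$. Thus

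$$\frac{\lambda'}\lambda\ge2-\sigma+\frac{\beta^2}2-2\epsilon^2\ge2-\frac\theta2-\rho-2\epsilon^2.\tag{10}$$

*Stalled levels.* By (6), (9) and induction, $\lambda_s\ge1-2s\theta\ge4/5$ for $s\le\ell$. Call level $s$ *stalled* if $\lambda'_s\le(1+\epsilon^2)\lambda_s$. The ratio $\lambda_{s+1}/\lambda_s$ is always at least $1-3\theta$. At a level that is not stalled, it is at least $(1+\epsilon^2)(1-3\theta)$. If $j$ levels are not stalled, then

$$\frac1w\ge\lambda_\ell\ge(1-3\theta)^\ell(1+\epsilon^2)^j\ge0.7\,(1+\epsilon^2)^j.$$

Hence $j\le2\epsilon^{-2}\log(2/w)\le\ell/2$.

At a stalled level, (10) gives $\rho\ge1-3\epsilon^2-\theta/2$. Since $\theta\le\epsilon^2/10$ and $\epsilon\le1/4$,

$$\Big\|\sum_y\sqrt{c(y)}A_y\Big\|\ge\frac\rho{\sqrt{1+\theta}}\ge1-3.1\epsilon^2\ge e^{-4\epsilon^2}.$$

By (3), Lemma A.2 applies with $\gamma=4\epsilon^2$. Each repetition of Algorithm 2 therefore produces a distribution $q$ with $H(q,c)\le\sqrt{32}\,\epsilon$ with probability at least $1/(108D^3)$. Since $H(p,c)\le\epsilon$ on $\mathcal P_k$, this $q$ is within $7\epsilon$ of every $p\in\mathcal P_k$. All $J$ repetitions fail with probability at most $\delta/(2K)$. A union bound over $k$ completes the proof. ∎

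#### 2) Proof of Theorem III.2

Let $d=\lfloor2\log_2K\rfloor$, and identify $\{\pm1\}^d$ with $\mathbb F_2^d$. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. A maximal linear code with minimum weight above $d/10$ has covering radius at most $d/10$, so it has at least $2^{0.53d}$ words. Its dual $\mathcal C_0$ has at most $2^{0.47d}\le K$ words.

The balls of radius $d/10$ around $\mathcal C_0$ do not cover the cube. Hence some coset $\mathcal C_1$ is at distance more than $d/10$ from $\mathcal C_0$. Let $\pi^{(i)}$ be uniform on $\{p_{\Delta g}:g\in\mathcal C_i\}$. Each differing coordinate contributes at least $\Delta^2/d$ to $H^2$, so $W(\pi^{(0)},\pi^{(1)})\ge\Delta/4$.

Let $\phi_g$ be the density of $p_{\Delta g}^{\otimes n}$ with respect to $p_0^{\otimes n}$. In $L^2(p_0^{\otimes n})$,

$$\langle\phi_g,\phi_{g'}\rangle=\Big(1+\frac{\Delta^2\langle g,g'\rangle}d\Big)^n=\sum_{U\subseteq\{1,\dots,d\}}b_U\prod_{i\in U}g_ig'_i.$$

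Put $a=n\Delta^2/d\le c_A$, and require $c_A\le1$. Comparing power series with $\exp(a\langle g,g'\rangle)$ gives

$$0\le b_U\le(\sinh a)^{|U|}(\cosh a)^{d-|U|}\le e^da^{|U|}.$$

The averages of $\prod_{i\in U}g_i$ over the two cosets agree when $|U|\le d/10$. The squared $L^2$ distance between the two sequence densities is therefore at most $4(2e)^da^{d/10}$. Their total variation distance is at most $(2ea^{1/10})^{d/2}$.

For $c_A$ small enough, this is at most $2^{-(A+1)d}\le K^{-A}/4$. The laws of $K^A$ sequences are then within $1/4$ in total variation. An estimator with the stated guarantee would separate them by at least $1/3$. ∎

#### 3) Proof of Theorem IV.1

Let $\mathcal N$ be an $\epsilon$-net of the simplex under $H$ with $|\mathcal N|\le(3/\epsilon)^N$. Each cluster has Hellinger diameter at most $\epsilon$, so it lies within $2\epsilon$ of some $c_k\in\mathcal N$.

Call $q\in\mathcal N$ *remote* from a list $\mathcal C\in\mathcal N^K$ if it is at distance at least $24\epsilon$ from every member. For such a pair, let $F(\mathcal C,q)$ be the probability that $q$ beats every member of $\mathcal C$ on a random sequence. By Hoeffding's inequality, the stated number of sequences suffices to estimate all these probabilities within $w/4$, with probability $1-\delta$. Return any list whose estimates are all at most $w/2$.

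By Lemma A.1, on a sequence from cluster $k$, the point $c_k$ fails to beat a given point at distance at least $24\epsilon$ with probability at most $e^{-n\epsilon^2}\le w/(8K)$. Hence $F\le w/8$ for the list $(c_1,\dots,c_K)$, and this list qualifies.

If $w_k\ge w$ and $c_k$ is remote from $\mathcal C$, then $F(\mathcal C,c_k)\ge7w/8$, and $\mathcal C$ does not qualify. The returned list is therefore a $(26\epsilon,w)$-cover. ∎

#### 4) Proof of Theorem IV.2

*Construction.* Put $d=N/2$, $L_*=16n^4$ and $t=\lfloor\Lambda\rfloor$. Let $\mathcal P_1=\{p:p\ge(1-\tau)p_0\}$. For $p,p'\in\mathcal P_1$, convexity gives

$$\mathrm{KL}(p\|p')\le\mathrm{KL}(p\|p_0)-\log(1-\tau)\le\tau\log N+2\tau=\epsilon^2.$$

Every $p\in\mathcal P_1$ puts mass at least $(1-\tau)/2$ outside the support of $p_g$, so $H(p,p_g)\ge1/2$.

Interpolate at the extrema $\zeta_0,\dots,\zeta_t$ of the degree-$t$ Chebyshev polynomial on $[-1/L_*,1/L_*]$, taking $\zeta_0=0$ if $t=0$. Evaluating the interpolant at $1/\tau$ gives coefficients $\beta_i$ such that

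$$\sum_i\beta_i(\tau\zeta_i)^j=1\quad(0\le j\le t),\qquad\sum_i|\beta_i|\le\Big(\frac{2L_*}\tau\Big)^t\le\frac1{6w}.\tag{11}$$

The bound holds because the $\beta_i$ alternate in sign, so $\sum_i|\beta_i|$ is the value of the standard Chebyshev polynomial at $L_*/\tau$.

Let $\omega_{L,x}$ be the law of $q_{\mathbf z}$ from Lemma A.3 when $\mathbf z\sim p_x^{\otimes L}$. It is supported on $\mathcal P_1$. Define

$$\pi_*=\frac{\sum_L|\alpha_L|\,\omega_{L,0}}{\sum_L|\alpha_L|},\qquad\sigma_g=\sum_{L,i}\alpha_L\beta_i\,\omega_{L,\zeta_ig},\qquad\pi_g=\pi_*-w\sigma_g+w\delta_{p_g}.$$

The signed measure $\sigma_g$ has total mass one. Also, $\omega_{L,\zeta_ig}\le(1+1/L_*)^L\omega_{L,0}\le e\,\omega_{L,0}$. Together with (11), this gives $w|\sigma_g|\le(e/3)\pi_*\le\pi_*$. Hence $\pi_g$ is a probability measure with weight $1-w$ on $\mathcal P_1$ and weight $w$ at $p_g$. This proves the first claim.

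*A single query.* Fix a query $f$. Decompose the polynomial $F(x)=\mathbb E_{p_x}f$ into homogeneous parts $F_0,\dots,F_n$. By Lemma A.3 and (11),

$$\mathbb E_{\pi_g}f-\mathbb E_{\pi_*}f=w\Big(F(g)-\sum_i\beta_iF(\tau\zeta_ig)\Big)=\sum_{j>t}b_jF_j(g),$$

where $|b_j|\le w(1+\sum_i|\beta_i|)\le1$.

The part $F_j(g)$ is a sum of $\binom nj$ terms of the form $d^{-j}\langle Z,g^{\otimes j}\rangle$, where each tensor $Z$ has entries in $[-1,1]$. For uniform $g$, every monomial has expectation $0$ or $1$. Hence

$$\mathbb E_g\langle Z,g^{\otimes j}\rangle^2\le\mathbb E_g\Big(\sum_ig_i\Big)^{2j}\le(2j-1)!!\,d^j\le(jd)^j.$$

Since $N\ge(2n)^6$, it follows that

$$\|F_j\|_{L^2(g)}\le\big(n^{3/2}/\sqrt d\big)^j\le\big(N^{-1/4}/2\big)^j.$$

Summing over $j>t$ bounds the $L^2(g)$ norm of the difference by $N^{-(t+1)/4}\le N^{-\Lambda/4}$. By Chebyshev's inequality, the difference exceeds $\nu$ in absolute value for at most a fraction $\nu^{-2}N^{-\Lambda/2}$ of the vectors $g$.

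*Adaptive queries.* Let the oracle answer $\mathbb E_{\pi_*}f$ whenever this answer is valid, and the exact value otherwise. Fix the internal randomness of the algorithm, and consider its run on the answers $\mathbb E_{\pi_*}f$. The queries and the output of this run do not depend on $g$. It coincides with the actual run for all but a fraction $Q\nu^{-2}N^{-\Lambda/2}$ of the vectors $g$.

For a fixed distribution $q$, the condition $H(q,p_g)\le1/4$ means that

$$d^{-1/2}\sum_i\sqrt{q(i,g_i)}\ge\frac{31}{32}.$$

For uniform $g$, the left side has mean at most $1/\sqrt2$, and the squared ranges of its terms sum to at most $1/d$. By Hoeffding's inequality, the condition has probability at most $e^{-d/8}=e^{-N/16}$.

A union bound over the $J$ outputs, followed by averaging over the internal randomness, gives the stated bound for uniform $g$. It therefore holds for some $g$. ∎
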